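# The Worst Case of Best-Response Dynamics in Lottery Contests with Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long best-response dynamics can last in a lottery contest with many homogeneous agents when an adversary chooses the order of moves. Let $\epsilon$ be sufficiently small and let there be $n\ge 6\log_2(1/\epsilon)$ agents. Start in the invariant region where total output lies in $[1/2,1)$ and no output exceeds $1/4$. If every move must violate the multiplicative $\epsilon$-equilibrium condition, the longest run has $\Theta(\min\{n^4/\sqrt\epsilon,\ n^3/\epsilon\})$ moves. If every move must gain more than $\epsilon$ additively, it has $\Theta(\min\{n/\sqrt\epsilon,\ \epsilon^{-3/4}\})$ moves. Other starting profiles add only a warm-up term. So the dynamics can take exponential time on instances where Ghosh and Goldberg showed that a random order takes polynomial time. We also show that their lexicographic rule, from the starting profile of their simulations, makes at least $\epsilon^{-(1-1/c)/2+o(1)}$ moves with $\lceil\log_2^c(1/\epsilon)\rceil$ agents, for every fixed $c>1$.

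## 1 Introduction

In Tullock's lottery contest [14], agents pay for output and share a prize in proportion to what they produce. It is a standard model of rent seeking and of proof-of-work mining. With homogeneous agents the game is very simple: after normalization its only parameter is the number of agents $n$, and its unique equilibrium has a closed form.

Ghosh and Goldberg [10] asked whether agents who best respond one at a time find this equilibrium quickly. They proved that a uniformly random order reaches an $\epsilon$-approximate equilibrium in $O(n\log(n/\epsilon))$ steps with high probability, apart from a small term that depends on the start. They stress that the logarithm makes this a polynomial-time result, since a potential argument gives a rate proportional to $1/\epsilon$ more easily. They leave the worst-case order open. Their simulations of two unfavorable orders suggest a rate between $\log^5(1/\epsilon)$ and $\epsilon^{-1/5}$.

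We study the worst-case order. At each step an adversary selects an agent whose improvement exceeds the tolerance $\epsilon$, and that agent best responds. The process can continue until it reaches an approximate equilibrium, and we ask how long this can take.

### 1.1 Our Results

The tolerance has two readings, and both occur in [10]. A *relative* $\epsilon$-move violates their multiplicative definition of approximate equilibrium. An *additive* $\epsilon$-move gains more than $\epsilon$, as in their simulations.

Let $N_{\rm rel}(n,\epsilon)$ and $N_{\rm add}(n,\epsilon)$ be the largest lengths of sequences of such moves starting in the region $\mathcal D$ where total output lies in $[1/2,1)$ and every output is at most $1/4$. This region is invariant and contains the equilibrium. For all sufficiently small $\epsilon$ and all $n\ge 6\log_2(1/\epsilon)$, Theorems 2 and 7 give

$$
N_{\rm rel}(n,\epsilon)=\Theta\Big(\min\Big\{\frac{n^4}{\sqrt\epsilon},\ \frac{n^3}{\epsilon}\Big\}\Big),
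\qquad
N_{\rm add}(n,\epsilon)=\Theta\Big(\min\Big\{\frac{n}{\sqrt\epsilon},\ \frac1{\epsilon^{3/4}}\Big\}\Big),
$$

with absolute constants. The upper bounds hold for every $n\ge3$. They extend to arbitrary starts with an extra $O(n+\log\log(1/\gamma))$ moves, where $\gamma$ depends on the start (Corollary 3).

In particular, no bound polynomial in $n$ and $\log(1/\epsilon)$ holds for all orders. For $\epsilon=2^{-n/6}$ there is a profile from which a random order needs $O(n^2)$ steps and a bad order needs $\Omega(2^{n/12})$ (Corollary 8).

Slow convergence does not require an elaborate adversary. The lexicographic rule of [10] always selects the eligible agent of smallest index. With polylogarithmically many agents, and from the start used in [10], it attains an exponent arbitrarily close to the worst-case exponent $1/2$ (Theorem 12 and Corollary 13).

**Intuition for the proofs.** Regard each agent's output as water in a vessel. One more vessel holds the *rent*, which is one minus the total output. For suitably shaped vessels, a best response is exactly the operation that connects the mover's vessel to the rent's vessel and lets the two levels equalize.

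The upper bounds account for water flowing downhill. A move of gain $\epsilon$ transfers about $\sqrt\epsilon$ of water, and only a constant amount can cross each position in the ranking of the vessels.

For the lower bounds we make a constant fraction of the available water descend a long *ladder* of agents in portions of nearly minimal size. The difficulty is that touching a very full vessel releases a large portion at once. We build a *pump*, which resembles a binary counter, that breaks large portions into small ones using logarithmically many agents. One pump feeds the ladder and another drains it. Relative moves are insensitive to scale, so for them this machine can be rebuilt at $\Theta(n^2)$ successive scales. We show that no run can visit more than $O(n^2)$ scales.

### 1.2 Related Work

The closest work is that of Ghosh and Goldberg [10], which builds on Ewerhart's best-response potential [7]. Ghosh [9] extended their results to convex costs, analyzed the best-case order, and proved a lower bound of $\Omega(n+\log(1/\epsilon)/\log n)$ for every order. That paper also proves convergence for every order that starves no agent. Its potential function, applied to deviations from equilibrium, is our function $V(\theta)$ at the equilibrium level. Elkind, Ghosh and Goldberg [6] study continuous-time dynamics. We know of no published lower bound for homogeneous lottery contests that is polynomial in $1/\epsilon$.

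Exponentially long improvement sequences are known in congestion games [8, 13], where the hardness is encoded in the game. Here the game is fixed by $n$, so only the start and the order are available. Chien and Sinclair [4] studied dynamics restricted to relative $\epsilon$-moves in congestion games.

Our levels reparametrize the share functions of Cornes and Hartley [5], and they turn the dynamics into an averaging system in the sense of Chazelle [1, 2]; see also [3]. For $N$ points with averaging weights at least $\rho$, Chazelle [2] bounds the number of steps that average across a distance of at least $\delta<2^{-N}$ by $\big(O(\frac1{\rho N}\log\frac1\delta)\big)^{N-1}$. He gives a recursive construction of the same form for $\rho\le 1/3$ and $\delta\le\rho^{2N}$. Our analysis of the lexicographic rule uses that recursive idea. His construction chooses the pairs and the weights, whereas in a contest every move involves the rent and the weights are forced. His bounds also leave a factor $2^{O(N)}$ undetermined, so they do not identify the exponent of $1/\delta$ when $N\ge\log(1/\delta)$.

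The functionals in our upper bounds come from majorization theory [12]. The exponent $3/4$ is analogous to the theorem of Greene and Kleitman [11] that the longest chain of partitions of $N$ in the majorization order has length $\Theta(N^{3/2})$, with $1/\sqrt\epsilon$ in the role of $N$.

## 2 Preliminaries

We write $\lg=\log_2$ and $z_+=\max\{z,0\}$.

### 2.1 Lottery Contest

There are $n\ge3$ agents with the same linear cost, normalized to $1$. At a profile $x\in\mathbb R_{\ge0}^n$ with total output $s=\sum_jx_j>0$, agent $i$ has utility $u_i(x)=x_i/s-x_i$. If $s=0$, every utility is $1/n$.

### 2.2 Best-Response Dynamics

Let $y=s-x_i$. A *move* by agent $i$ replaces $x_i$ with $\sqrt y-y$ if $0<y<1$, and with $0$ if $y\ge1$. If $y=0$, we follow [10] and let her play a fixed constant $a\in(0,1/4)$. Primes denote values after a move. For $0<y<1$, substitution gives

$$
s'=\sqrt y,\qquad x_i'=s'(1-s'),\qquad u_i(x')=(1-s')^2,\qquad u_i(x')-u_i(x)=\frac{(s'-s)^2}{s}. \tag{1}
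$$

### 2.3 Approximate Equilibrium

**Definition 2.1 ($\epsilon$-Moves).** A move by agent $i$ is a *relative $\epsilon$-move* if $u_i(x)<(1-\epsilon)u_i(x')$. It is an *additive $\epsilon$-move* if $u_i(x)<u_i(x')-\epsilon$.

Since $u_i(x')\le1$, every additive $\epsilon$-move is also a relative one. Let

$$
\mathcal D=\{x:\ 0\le x_i\le 1/4\text{ for all }i,\quad 1/2\le s<1\}.
$$

A profile in $\mathcal D$ is an $\epsilon$-approximate equilibrium in the sense of [10] exactly when it admits no relative $\epsilon$-move. We define $N_{\rm rel}(n,\epsilon)$ and $N_{\rm add}(n,\epsilon)$ as the suprema of the lengths of sequences of relative and additive $\epsilon$-moves, respectively, that start in $\mathcal D$.

### 2.4 Vessels and Levels

The function $\phi(q)=q(1-q)$ is increasing and $1$-Lipschitz on $[0,1/2]$, where it satisfies $q/2\le\phi(q)\le q$. For $x\in\mathcal D$, the *level* of agent $i$ is the number $q_i\in[0,1/2]$ with $\phi(q_i)=x_i$. The *rent* is $r=1-s$.

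We treat the rent as vessel $0$, with level $q_0=r$, and the agents as vessels $1,\dots,n$. Vessel $j$ has *content* $\phi_j(q_j)$, where $\phi_0$ is the identity and $\phi_j=\phi$ for $j\ge1$. The contents sum to $1$.

A move by agent $i$ has *gap* $|r-q_i|$ and *lower level* $\min\{r,q_i\}$. Its *displacement* is $\Delta=|r'-r|=|x_i'-x_i|$, the content transferred between the two vessels.

**Lemma 1.** *Let $x\in\mathcal D$, and let an agent of level $q$ move. Then $x'\in\mathcal D$, and the following hold.*

1. *The agent and the rent both end at level $r'=\mu(r,q)$, where*
$$
(1-\mu(r,q))^2=1-r-\phi(q)=(1-q)^2-(r-q). \tag{2}
$$
*The function $\mu$ is nondecreasing in both arguments on $[0,1/2]^2$.*
2. *We have $r'=q+\kappa(r-q)$ for some $\kappa\in[1/2,1]$. If $r,q\le1/6$, then $\kappa\le3/5$, and so $\Delta\ge\frac25|r-q|$.*
3. *We have $r'\ge\max\{r,q\}/4$.*
4. *The move is an additive $\epsilon$-move if and only if $\Delta^2>\epsilon s$. It is a relative $\epsilon$-move if and only if $\Delta^2>\epsilon s(r')^2$.*

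*Proof.* Here $y=1-r-\phi(q)\in[1/4,1)$. So (1) gives $x'\in\mathcal D$ and parts 1 and 4. Equation (2) says that $(r'-q)(2-r'-q)=r-q$, which gives part 2 with $\kappa=1/(2-r'-q)$. For part 3, conservation of content gives $2r'\ge r'+\phi(r')=r+\phi(q)\ge\max\{r,q\}/2$. ∎

## 3 Upper Bounds for Every Order

**Theorem 2.** *For $n\ge3$ and $0<\epsilon\le1/8$,*

$$
N_{\rm rel}(n,\epsilon)=O\big(\min\{n^4/\sqrt\epsilon,\ n^3/\epsilon\}\big),\qquad
N_{\rm add}(n,\epsilon)=O\big(\min\{n/\sqrt\epsilon,\ \epsilon^{-3/4}\}\big).
$$

**Corollary 3.** *For sequences starting at an arbitrary $x_0\in\mathbb R^n_{\ge0}$, the bounds of Theorem 2 hold with an additional term $O(n+\log\log(1/\gamma))$. Here $\gamma$ is the minimum of $a$ and all the numbers $x_{0,i}$ and $1-x_{0,i}$ with $0<x_{0,i}<1$.*

The corollary is proved in the appendix.

*Proof of Theorem 2.* We first construct a family of monotone quantities, and then use it to count moves.

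**Analysis Part 1 (Content Above a Level).** For $\theta\in[0,1/2]$, let

$$
V(\theta)=\sum_{j=0}^n\big(\phi_j(q_j)-\phi_j(\theta)\big)_+ .
$$

**Lemma 4.** *A move with displacement $\Delta$ and new level $r'$ decreases $V(\theta)$ by at least $(\Delta-|\theta-r'|)_+$. Over any sequence of moves, $V(\theta)$ decreases by at most $F(\theta):=\min\{1,(n+1)\theta\}$.*

*Proof.* Let $W(\theta)=\sum_j(\phi_j(\theta)-\phi_j(q_j))_+$. Total content is conserved, so $V(\theta)-W(\theta)$ is constant in time. In a move, the higher vessel loses content $\Delta$, the lower one gains $\Delta$, and both end at level $r'$.

If $\theta\ge r'$, the lower vessel contributes nothing to $V(\theta)$ before or after the move. The contribution of the higher vessel $j$ falls to zero from

$$
(\phi_j(r')+\Delta-\phi_j(\theta))_+\ \ge\ (\Delta-(\theta-r'))_+ .
$$

If $\theta\le r'$, the same argument applies to $W(\theta)$ with the two vessels exchanged. The second claim follows from $0\le V(\theta)\le1$ and $0\le W(\theta)\le(n+1)\theta$. ∎

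**Lemma 5.** *Let $0<\delta\le\beta\le1/2$. In any sequence of moves in $\mathcal D$, consider those with $\Delta\ge\delta$ and $r'\le\beta$.*

1. *There are at most $3\beta F(\beta)/\delta^2$ of them.*
2. *At most $2(k+1)F(\beta)/\delta$ of them are made when at most $k$ agents have level above that move's $r'$.*

*Proof.* At least one of $[0,r']$ and $[r',\beta]$ has length at least $\delta/2$. By Lemma 4, each move under consideration therefore decreases $\int_0^\beta V(\theta)\,d\theta$ by at least $\int_0^{\delta/2}(\delta-z)\,dz=3\delta^2/8$. No move increases the integral, and its total decrease is at most $\beta F(\beta)$. This proves part 1.

For part 2, define for $\sigma\in\{0,1\}$ and $\ell\in\{0,\dots,k\}$

$$
M_{\sigma,\ell}=\min_{0\le\theta\le\beta}\big(V(\theta)+\sigma\theta+\ell\phi(\theta)\big).
$$

Each of these $2(k+1)$ quantities is nonincreasing in time and decreases by at most $F(\beta)$ in total.

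Take a move counted in part 2. Let $S$ be the set of vessels with level above $r'$ just before it. Let $\ell$ be the number of agents in $S$, and let $\sigma$ indicate whether the rent is in $S$. Before the move, every $\theta$ satisfies

$$
V(\theta)+\sigma\theta+\ell\phi(\theta)=V(\theta)+\sum_{j\in S}\phi_j(\theta)\ \ge\ \sum_{j\in S}\phi_j(q_j),
$$

with equality at $\theta=r'$. So the minimum defining $M_{\sigma,\ell}$ is attained at $r'$. The move decreases $V(r')$ by at least $\delta$, and hence decreases $M_{\sigma,\ell}$ by at least $\delta$. ∎

**Analysis Part 2 (Additive Moves).** Every additive $\epsilon$-move has $\Delta>\delta:=\sqrt{\epsilon/2}$. Lemma 5(2), with $\beta=1/2$ and $k=n$, bounds their number by $2(n+1)/\delta$.

For the other bound, split the moves at level $\sqrt\delta\le1/2$. By Lemma 5(1), at most $3\delta^{-3/2}$ moves have $r'\le\sqrt\delta$. An agent above level $\sqrt\delta$ has output more than $\sqrt\delta/2$, so there are never more than $2/\sqrt\delta$ such agents. By Lemma 5(2), at most $2(2/\sqrt\delta+1)/\delta$ moves have $r'>\sqrt\delta$. The total is $O(\delta^{-3/2})=O(\epsilon^{-3/4})$.

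**Analysis Part 3 (Relative Moves).** A relative $\epsilon$-move with $r'\in(\beta/2,\beta]$ has $\Delta>\beta\sqrt{\epsilon/8}$. Since $F(\beta)\le(n+1)\beta$, Lemma 5 bounds the number of these moves by

$$
\min\{24(n+1)/\epsilon,\ 6(n+1)^2/\sqrt\epsilon\}. \tag{3}
$$

It remains to count the dyadic intervals that the rent can visit.

**Lemma 6.** *Every value taken by the rent lies in $[4^{-n}v,v]$ for some initial level $v$ of one of the $n+1$ vessels.*

*Proof.* Fix such a value $z$. The maximum level never increases, so there is a smallest initial level $v\ge z$. Mark the vessels whose initial level is at least $v$. Whenever a marked vessel takes part in a move, mark the other vessel too.

Unmarked vessels start below $z$ and have been averaged only with unmarked vessels, so they remain below $z$. Hence the rent is marked when its level is $z$.

The minimum level of a marked vessel can fall only when a new vessel is marked. This happens at most $n$ times. By Lemma 1(3), the minimum falls by a factor of at most $4$ each time. Thus $z\ge4^{-n}v$. ∎

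The rent therefore visits at most $(n+1)(2n+1)$ intervals of the form $(2^{-j-1},2^{-j}]$. Multiplying by (3) completes the proof of Theorem 2. ∎

## 4 Matching Lower Bounds

**Theorem 7.** *There is an absolute constant $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $n\ge6\lg(1/\epsilon)$,*

$$
N_{\rm rel}(n,\epsilon)=\Omega\big(\min\{n^4/\sqrt\epsilon,\ n^3/\epsilon\}\big),\qquad
N_{\rm add}(n,\epsilon)=\Omega\big(\min\{n/\sqrt\epsilon,\ \epsilon^{-3/4}\}\big).
$$

In the starting profile for the additive bound, five agents have rational outputs in $[1/8,1/4]$ and all others have output $0$. From such a profile, and for fixed $a$, uniformly random selection reaches an $\epsilon$-approximate equilibrium in $O(n\log(n/(\epsilon p)))$ steps with probability $1-p$ [10]. This gives the following separation.

**Corollary 8.** *Let $n$ be sufficiently large and $\epsilon=2^{-n/6}$. There is a profile, with $O(\log n)$ bits per output, from which some order makes $\Omega(2^{n/12})$ additive $\epsilon$-moves. From the same profile, a uniformly random order reaches an $\epsilon$-approximate equilibrium in $O(n^2)$ steps with probability at least $1-1/n$.*

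*Proof of Theorem 7.* In our constructions, the rent and all agents who ever move start at level at most $1/6$. By Lemma 1(2) they stay there, and a move of gap at least $\delta$ has displacement at least $2\delta/5$. By Lemma 5, there is no infinite sequence of such moves for a fixed $\delta>0$. This shows that all the procedures below terminate.

Set $\lambda=5/3$. Parts 1–3 build a machine at a single scale, and Part 4 chooses its parameters.

**Analysis Part 1 (Pumps).**

**Definition 4.1 (Pump).** Fix $\delta>0$. A list of agents $p_1,\dots,p_K$ is an *up-pump for $\theta$* if $q_{p_j}\le\theta+\delta+\delta\lambda^{j-1}$ for every $j$. It is a *down-pump for $\theta$* if $q_{p_j}\ge\theta-\delta-\delta\lambda^{j-1}$ for every $j$.

An up-pump remains an up-pump if $\theta$ or $\delta$ is increased. It is operated by the following procedure.

> **Raise$(\theta)$.** While $r<\theta$:
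> 1. Let $j$ be the least index with $q_{p_j}\ge\theta+\delta$, and let $p_j$ move. If there is no such index, stop and *fail*.
> 2. For $\ell=j-1,\dots,1$ in this order, let $p_\ell$ move if currently $r>\theta+2\delta$.

The procedure **Lower$(\theta)$** operates a down-pump. It is obtained by reflecting all these conditions about $\theta$.

**Lemma 9.** *Suppose Raise$(\theta)$ is called with an up-pump for $\theta$ and with $r\le\theta+2\delta$.*

1. *Every move has gap greater than $\delta$ and lower level less than $\theta+\delta$.*
2. *The list remains an up-pump for $\theta$.*
3. *On success, $r\in[\theta,\theta+2\delta]$. On failure, $r<\theta$ and every agent of the pump has level less than $\theta+\delta$.*

*The reflected statements hold for Lower$(\theta)$.*

*Proof.* In step 1, the rent is below $\theta$ and the mover has level at least $\theta+\delta$. In step 2, the rent is above $\theta+2\delta$, and the mover is below $\theta+\delta$ by the choice of $j$. This proves part 1.

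Step 1 lowers $p_j$ and leaves $r=q_{p_j}\le\theta+\delta+\delta\lambda^{j-1}$. Suppose that $r\le\theta+\delta+\delta\lambda^{\ell}$ when step 2 considers $p_\ell$. If $p_\ell$ moves, Lemma 1(2) shows that she and the rent end at level at most

$$
\tfrac25(\theta+\delta)+\tfrac35(\theta+\delta+\delta\lambda^\ell)=\theta+\delta+\delta\lambda^{\ell-1}.
$$

If she does not move, then $r\le\theta+2\delta$ already satisfies this bound. By induction, the pump condition is preserved and each iteration ends with $r\le\theta+2\delta$. Parts 2 and 3 follow. The bound $\kappa\le3/5$ holds in both directions, so the argument also applies to Lower. ∎

**Analysis Part 2 (The Ladder).** A pump controls the rent only to within $2\delta$. The next lemma gives intervals in which a row of agents can oscillate indefinitely despite this error.

**Lemma 10.** *Let $k\ge1$, $0<R\le1/18$ and $0<\delta\le R/(20k)$. There are closed intervals $A_0,\dots,A_k$, with $A_0=[2R,2R+6\delta]$, such that the following hold with $B_j=A_{j-1}+7\delta$ for $1\le j\le k+1$.*

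1. *All these intervals lie in $[2R,3R]$ and have length between $3\delta$ and $6\delta$.*
2. *The left endpoints $\alpha_j$ of the $A_j$ satisfy $\alpha_j\ge\alpha_{j-1}+2\delta$.*
3. *For $1\le j\le k$, we have $\mu(A_{j-1}\times B_j)\subseteq A_j$ and $\mu(B_{j+1}\times A_j)\subseteq B_j$. Every pair $(r,q)$ in either product has $|r-q|\ge\delta$.*

*Proof.* Put $d=7\delta$ and $G(z)=\mu(z,z+d)$. By (2), $(1-G(z))^2=(1-z-d)^2+d$. Applying (2) again gives the reversal identity

$$
\mu\big(G(z)+d,\ G(z)\big)=z+d. \tag{4}
$$

As long as $z+d\le1/6$, Lemma 1(2) and differentiation give

$$
\frac{2d}5\le G(z)-z\le\frac d2,\qquad G'(z)=1-\frac{z+d-G(z)}{1-G(z)}\in[1-d,\,1].
$$

Define $A_j=G(A_{j-1})$. By induction on $j\le k$,

$$
\max A_j+d\le2R+13\delta+3.5j\delta\le3R\le1/6,
$$

so these estimates apply at every step. They give part 2. Since $(1-d)^k\ge1-kd\ge1/2$, they also give part 1.

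The inclusions in part 3 follow from the monotonicity of $\mu$, by applying the definition of $G$ and (4) at the two endpoints of $A_{j-1}$. In each product, the two intervals have length at most $6\delta$ and are translates by $7\delta$. This gives the bound on the gap. ∎

**Analysis Part 3 (One Stage).** Let $1\le k\le m$. Take three disjoint lists of agents: a list $P$ of $m+1$ agents, a list $Q$ of $2m$ agents, and a *ladder* of $k$ agents. Together with the rent, these are the *participants*. There are at most $4m+2\le6m$ of them.

**Lemma 11.** *Let $0<R\le1/18$, $\delta\le R/(20k)$ and $\delta\lambda^m\ge3R$. Suppose that:*

- *the rent, the agents of $Q$ and the ladder agents have level at most $R$;*
- *$P$ is an up-pump for $2R$, with levels at most $1/6$;*
- *the participants have total content greater than $18mR$.*

*Then the participating agents can make a sequence of at least $kmR/(26\delta)$ moves, each with gap at least $\delta$ and lower level at most $3R$. At its end, the rent, $Q$ and the ladder have levels at most $3R$, and $P$ is an up-pump for $3R$.*

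*Proof.* Use the intervals of Lemma 10, and put $\theta_-=2R+2\delta$ and $\theta_+=\min B_{k+1}\le3R-3\delta$.

Every call to Raise will use $P$, with targets that are nondecreasing and lie in $[\theta_-,\theta_+]$. Thus $P$ is always an up-pump for the current target. The agents of $Q$ and the ladder will move only when $r\le3R$, so their levels stay at most $3R$.

It follows that Raise never fails. At a failure, Lemma 9 would put every participant at level at most $3R$. Their total content, which is conserved, would then be at most $18mR$.

*Setup.* To *place* an agent of level at most $R$ at a target $\theta$, call Raise$(\theta)$. If her level is below $\theta-\delta$, let her move and repeat. Each of her moves has gap greater than $\delta$. She ends in $[\theta-\delta,\theta+2\delta]$, and the rent ends at level at most $\theta+2\delta$.

Place the first $m$ agents of $Q$ at $\theta_-$. Then $Q$ is a down-pump for $\theta_-$: the condition on its last $m$ agents is automatic because $\delta\lambda^m\ge3R$. Next, for $j=1,\dots,k$, place the $j$-th ladder agent at $\alpha_j+\delta$. By Lemma 10, these targets increase, they lie between $\theta_-$ and $\theta_+$, and the $j$-th agent ends in $A_j$.

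*Cycle.* Repeat the following four steps until Lower fails.

1. Call Raise$(\theta_+)$. The rent ends in $B_{k+1}$.
2. Let ladder agents $k,\dots,1$ move. Agent $j$ goes from $A_j$ to $B_j$, and the rent ends in $B_1=[2R+7\delta,2R+13\delta]$.
3. Call Lower$(\theta_-)$ using $Q$. On success, the rent ends in $[2R,2R+2\delta]\subseteq A_0$.
4. Let ladder agents $1,\dots,k$ move. Agent $j$ goes from $B_j$ to $A_j$, and the rent ends in $A_k$, below $\theta_+$.

Lemmas 9 and 10 justify each step. They also show that every move has gap at least $\delta$ and lower level at most $3R$. So Lower eventually fails, and the state at that moment is as claimed.

*Counting.* When Lower fails, every agent of $Q$ has level above $\theta_--\delta=2R+\delta$. Compare this with the end of the setup. Each of the first $m$ agents of $Q$ has lost content at most $3\delta\le3R/20$. Each of the last $m$ has gained at least $2R/3$, because $\phi'\ge2/3$ on $[0,1/6]$. So $Q$ has gained at least $mR/2$ in total.

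During one call to Lower, including the last, $Q$ gains exactly what the rent loses, which is at most $13\delta$. There are therefore at least $mR/(26\delta)$ calls. Each is preceded by the $k$ moves of step 2. ∎

**Analysis Part 4 (Choice of Parameters).** In both constructions below, taking $\epsilon_0$ small ensures that $m\ge\lg(1/\epsilon)$. Hence

$$
\sqrt\epsilon\,\lambda^m\ \ge\ (\lambda/\sqrt2)^m\ \ge\ 1.17^m. \tag{5}
$$

The last agent of $P$ is called a *battery*. Four further agents never move, and they share equally whatever output is needed to give the rent its prescribed initial value. All remaining agents other than batteries start at output $0$.

*Additive moves.* Set

$$
k=m=\min\Big\{\Big\lfloor\frac{n-4}5\Big\rfloor,\ \Big\lfloor\frac{\epsilon^{-1/4}}{110}\Big\rfloor\Big\},\qquad R=\frac1{200m},\qquad\delta=3\sqrt\epsilon .
$$

Start with rent $R$ and one battery of level $1/6$. This profile is in $\mathcal D$.

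We check the hypotheses of Lemma 11. The inequality $\delta\le R/(20k)$ is equivalent to $12000\,m^2\sqrt\epsilon\le1$, which holds. By (5), $\delta\lambda^m\ge3$, so $\delta\lambda^m\ge 3R$ and $P$ is an up-pump for $2R$. The battery alone has content $5/36>18mR$.

Every move given by the lemma has $\Delta\ge2\delta/5>\sqrt\epsilon$, so it is an additive $\epsilon$-move. Their number is at least

$$
\frac{m^2R}{26\delta}=\frac{m}{15600\sqrt\epsilon}=\Omega\big(\min\{n/\sqrt\epsilon,\ \epsilon^{-3/4}\}\big).
$$

*Relative moves.* Set

$$
m=\Big\lfloor\frac{n-4}5\Big\rfloor,\qquad k=\min\Big\{m,\ \Big\lfloor\frac1{160\sqrt\epsilon}\Big\rfloor\Big\},\qquad L=\Big\lfloor\frac m{10}\Big\rfloor .
$$

For small $\epsilon_0$ we have $k,L\ge1$. Since $3^{1/10}<1.12$, (5) then also gives

$$
m3^L\le\sqrt\epsilon\,\lambda^m. \tag{6}
$$

Let $R_t=3^{t-mL}/(48m)$ and $\delta_t=8\sqrt\epsilon\,R_t$. We apply Lemma 11 with $(R_t,\delta_t)$ for $t=0,\dots,mL-1$ in turn. The numerical hypotheses hold by the choice of $k$ and by (6).

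The ladder, $Q$ and the first $m$ agents of $P$ are the same in every stage. There are $m$ batteries. Battery $e\in\{1,\dots,m\}$ starts at level

$$
b_e=8mR_{eL}=3^{(e-m)L}/6
$$

and serves as the last agent of $P$ in the stages $(e-1)L\le t<eL$. The initial rent is $R_0$. We use at most $5m+4\le n$ agents. Since $\sum_eb_e\le1/4$, the initial profile is well defined and lies in $\mathcal D$.

The hypotheses on the rent, $Q$, the ladder and the first $m$ agents of $P$ hold initially. Because $R_{t+1}=3R_t$ and $\delta_{t+1}>\delta_t$, each stage leaves them satisfied for the next. The same is true of the pump condition on a battery that stays in use. When battery $e$ is first used, at $t=(e-1)L$, inequality (6) gives

$$
b_e=8m3^LR_t\le\delta_t\lambda^m,
$$

so it satisfies the pump condition. It brings content at least $\frac56b_e=20mR_{eL-1}$. The participants' content is conserved while this battery is in use, so the content hypothesis holds in all $L$ of its stages.

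A move in stage $t$ has some gap $g\ge\delta_t$, and its new level is at most $3R_t+g$. Since $\delta_t\le R_t/20$,

$$
\frac{\Delta}{r'}\ \ge\ \frac{2g/5}{3R_t+g}\ \ge\ \frac{2\delta_t/5}{3R_t+\delta_t}\ >\ \frac{\delta_t}{8R_t}=\sqrt\epsilon .
$$

By Lemma 1(4), it is a relative $\epsilon$-move. The total number of moves is at least

$$
mL\cdot\frac{km}{208\sqrt\epsilon}=\Omega\big(\min\{n^4/\sqrt\epsilon,\ n^3/\epsilon\}\big).
$$

This completes the proof of Theorem 7. ∎

## 5 The Lexicographic Rule

Fix either kind of $\epsilon$-move. The *lexicographic rule* selects the agent of smallest index who has an $\epsilon$-move, and stops when there is none. We start it from $(a,0,\dots,0)$, as in the simulations of [10].

**Theorem 12.** *Let $n\ge24$, and let $h\ge1$ be an integer with $18n(5n)^h\sqrt\epsilon\le1$. For either kind of $\epsilon$-move, the lexicographic rule makes at least $\binom{n-1}{h}$ moves from $(a,0,\dots,0)$.*

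**Corollary 13.** *Fix $c>1$ and let $n=\lceil\lg^c(1/\epsilon)\rceil$. As $\epsilon\to0$, the lexicographic rule makes at least $\epsilon^{-(1-1/c)/2+o(1)}$ moves from $(a,0,\dots,0)$.*

Indeed, the largest admissible $h$ is $(\frac12-o(1))\lg(1/\epsilon)/\lg n$, which is at most $n^{1/c}$. Therefore $\binom{n-1}h\ge((n-1)/h)^h\ge n^{(1-1/c-o(1))h}$, which gives the corollary. For comparison, Corollary 3 shows that no order makes more than $\epsilon^{-1/2-o(1)}$ moves on these instances.

*Proof of Theorem 12.* Call an agent *settled* if she has no $\epsilon$-move. Under either definition, a settled agent gains at most $\epsilon$ by moving.

The run is finite by Corollary 3, so there is a first time when agents $1,\dots,n-1$ are all settled. At this time $x_n=0$, $0<s<1$, and all outputs are at most $1/4$.

Some agent $i<n$ has $x_i\le s/10$. If $s<1/2$, then by (1) her gain would be at least $(\sqrt{0.9}-\sqrt{0.5})^2>\epsilon$. So the profile is in $\mathcal D$.

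For every $i<n$, a move by $i$ would have $\Delta\le\sqrt\epsilon$. Hence

$$
|x_i-\phi(r)|\le|x_i-\phi(r')|+|\phi(r')-\phi(r)|\le2\sqrt\epsilon .
$$

Summing over $i<n$, and using $\phi(r)=rs$ and $s\ge1/2$, gives $|1-(n-1)r|\le4n\sqrt\epsilon\le1/2$. Thus $\frac1{2n}\le r\le\frac3{2(n-1)}$, and every output is at most $r+2\sqrt\epsilon\le2/n$. All levels are then at most $4/n\le1/6$, and they remain so.

Put $\delta=3\sqrt\epsilon$. By Lemma 1, from now on any agent whose level is at distance at least $\delta$ from $r$ has an $\epsilon$-move. In particular, agent $n$ moves next, with gap $r\ge1/(2n)$ and displacement at least $1/(5n)$. Call this move the *root*.

**Lemma 14.** *Suppose that the root, or a later move, is made by agent $j$ and has displacement $\Delta\ge6n\delta$. Then each agent $i<j$ moves again. Her next move has displacement at least $\Delta/(5n)$, and only agents of index less than $i$ move in between.*

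*Proof.* Let $\bar r$ be the rent just before $j$ moves. All agents of index less than $j$ are then settled, so their levels are within $\delta$ of $\bar r$.

Consider the first time after this move when agents $1,\dots,i-1$ are all settled, and let $r$ be the rent then. Only these agents have moved in the meantime. The total content of the rent and these agents changed by $\Delta$ in absolute value when $j$ moved, and has been constant since.

Each of these agents now has level within $\delta$ of $r$. So her level, and hence her content, has changed by at most $|r-\bar r|+2\delta$. It follows that $\Delta\le n(|r-\bar r|+2\delta)$. Therefore

$$
|r-q_i|\ \ge\ |r-\bar r|-\delta\ \ge\ \frac\Delta n-3\delta\ \ge\ \frac{\Delta}{2n}\ \ge\ \delta .
$$

So agent $i$ moves next, with displacement at least $\frac25\cdot\frac\Delta{2n}$. ∎

Call the moves supplied by Lemma 14 the *children* of the move by $j$. A child determines its parent, which is the latest earlier move by an agent of larger index. So the descendants of the root form a tree of distinct moves.

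A move at depth $\ell$ has displacement at least $(5n)^{-\ell-1}$. For $\ell<h$, this is at least $(5n)^{-h}\ge6n\delta$, so Lemma 14 applies to it. The moves at depth $h$ therefore correspond to the sequences $n>i_1>\dots>i_h\ge1$, and there are $\binom{n-1}h$ of these. ∎

## 6 Conclusion and Open Problems

For small $\epsilon$, at least $6\lg(1/\epsilon)$ homogeneous agents, and starts in $\mathcal D$, we determined the worst-case length of best-response dynamics up to constant factors under both notions of approximation. The polynomial-time guarantee of [10] cannot be extended to arbitrary orders, or even to the lexicographic one.

Some lower bound on $n$ is needed in Theorem 7 for constructions like ours. While the rent and all movers have level at most $1/6$, Lemma 1(2) gives an averaging system with $\rho=2/5$. Chazelle's bound [2] then allows only $\epsilon^{-o(1)}$ additive $\epsilon$-moves when $n=o(\log(1/\epsilon))$.

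We leave three questions.

1. What is the exponent of $1/\epsilon$ when $n=c\lg(1/\epsilon)$ for a small constant $c$? We did not optimize the constant $6$.
2. The myopic rule of [10] selects the agent with the smallest gain above $\epsilon$. Does it also take polynomially many steps in $1/\epsilon$ with polylogarithmically many agents?
3. Do the same exponents hold for homogeneous Tullock contests with convex costs?

## A Omitted Proofs

*Proof of Corollary 3.* An $\epsilon$-move changes the mover's output, so no agent moves twice in a row.

Call a move with $y\ge1$ an *exit*. It changes a positive output to $0$. Any other move leaves $0<s<1$, after which no exit is possible. So the exits come first, and there are at most $n$ of them.

After the first non-exit, at most three agents have output above $1/4$, and no move creates such an output. Call the first non-exit, and every later move from an output above $1/4$, *exceptional*. There are at most four exceptional moves, and they divide the rest of the sequence into at most four blocks.

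We claim that $s\ge\gamma/4$ from the first non-exit onwards. That move has either $y=0$, giving $s'=a$, or $\gamma\le y<1$, giving $s'\ge\gamma$. Consider a later move by agent $i$. The previous mover has output at least $s(1-s)$, so

$$
s'\ge\sqrt{s(1-s)}. \tag{7}
$$

There are three cases.

- If $s\le1/2$, then (7) gives $s'\ge s$.
- If $s>1/2$ and $x_i\le1/4$, then $s'\ge1/2$.
- If $x_i>1/4$, then $x_i=x_{0,i}\le1-\gamma$, and the previous move left $s\ge\sqrt{x_i}$. Hence $s'\ge y\ge\sqrt{x_i}\,(1-\sqrt{x_i})\ge\gamma/4$.

This proves the claim by induction.

Now fix a block. While $s<1/2$, (7) shows that $s$ increases and that $2s'\ge\sqrt{2s}$. So $s\ge1/4$ after $O(\log\log(1/\gamma))$ moves. From then on, by (1), an $\epsilon$-move of either kind that ends with $s'<1/2$ raises $s$ by more than $\sqrt{\epsilon s}\,(1-s')\ge\sqrt\epsilon/4$. Thus $s\ge1/2$ after $O(1/\sqrt\epsilon)$ further moves. This term is absorbed by both bounds of Theorem 2.

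For the rest of the block, $1/2\le s<1$, and the agents with output above $1/4$ do not move. Omit those agents from the set of vessels. The formulas of Lemma 1 hold for all remaining moves in the block, and the total content of the remaining vessels is constant and at most $1$. These are the only facts used in the proof of Theorem 2, so its bounds apply to the rest of the block. Summing over the blocks proves the corollary. ∎
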